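\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,framed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{innerrestated}{Theorem}
\newenvironment{rtheorem}[1]
  {\renewcommand{\theinnerrestated}{\ref*{#1}}\begin{innerrestated}[Restated]}
  {\end{innerrestated}}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rad}{\mathtt{Rad}}
\newcommand{\Rep}{\mathtt{Rep}}
\newcommand{\fat}{\mathtt{fat}}

\title{Uniform convergence at optimal rate and scale,\\ without covers or chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

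\begin{document}
\maketitle

\begin{abstract}
How many samples are needed to estimate the means of all functions in a bounded class at once? Alon, Hanneke, Moran, and Waknine recently proved that order $(d+\log(1/\delta))/\eps^2$ samples give error $\gamma+\eps$ with confidence $1-\delta$, where $d$ is the fat-shattering dimension at scale $\gamma$, and that this is optimal. Their argument passes through sample compression, fractional covers, $\eps$-nets, two covering theorems, and a new form of chaining.

We give a short proof that uses none of these. Random thresholds reduce the problem to asking how many of $n$ random labels a partial binary class of VC dimension $d$ can fit. We bound the expected number by $n/2+3\sqrt{dn}$, by integrating one differential inequality for a weighted count of realizable subsamples. The inequality follows from the one-inclusion graph lemma and the trapezoid rule. The resulting uniform error is at most $\gamma+12\sqrt{d/n}+\sqrt{2\log(2/\delta)/n}$.
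\end{abstract}

\section{Introduction}

The average of a bounded function over $n$ independent samples is typically within $O(1/\sqrt n)$ of its mean. In learning, the function is chosen after the sample is seen, so we need one sample that serves a whole class. For a nonempty class\footnote{We make the usual measurability assumptions under which symmetrization is valid, as in \cite{AHMW}. Logarithms are natural.} $\F\subseteq[-1,+1]^\X$, a distribution $\D$, and a sample $S=(x_1,\ldots,x_n)$, the quantity to control is
\[
\Rep_\D(\F,S)=\sup_{f\in\F}\Bigl|\Ex_{x\sim\D}f(x)-\frac1n\sum_{i=1}^nf(x_i)\Bigr|.
\]

\paragraph{Binary-valued functions.}
Vapnik and Chervonenkis \cite{VC} bounded this error in terms of the VC dimension $d$, to within a logarithmic factor of the correct rate $\sqrt{d/n}$. The standard way to the correct rate is to cover the class at many radii and chain the covers together \cite{Dudley,Talagrand,Haussler}.

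\paragraph{Real-valued functions.}
Here the dimension depends on a scale $\gamma>0$ \cite{KS}. Points $x_1,\ldots,x_k$ are \emph{$\gamma$-shattered} if there are thresholds $r_1,\ldots,r_k$ such that every $\sigma\in\{-1,+1\}^k$ has a witness $f\in\F$ with
\[
\sigma_i\bigl(f(x_i)-r_i\bigr)\geq\gamma/2\qquad\text{for all }i\in[k].
\]
The largest such $k$ is the \emph{fat-shattering dimension} $\fat_\gamma(\F)$. It does not detect oscillations smaller than $\gamma$, so the error to aim for is $\gamma+\eps$. Let $m_\gamma(\eps,\delta)$ be the least $m$ such that
\[
\Prob_{S\sim\D^n}\bigl[\Rep_\D(\F,S)>\gamma+\eps\bigr]\leq\delta
\qquad\text{for all }n\geq m\text{ and all }\D.
\]
The class satisfies \emph{$\gamma$-uniform convergence} if this number is always finite.

The first bounds lost a constant factor in the scale and logarithmic factors in the rate \cite{ABCH,BL}. Colomboni, Esposito, and Paudice \cite{CEP} removed the second loss, and Aiyer et al.\ \cite{Aiyer} removed the first. Alon, Hanneke, Moran, and Waknine \cite{AHMW} then removed both.

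\paragraph{Our contribution.}
We give an elementary proof of their theorem, with an explicit constant.

\begin{framed}
\begin{theorem}[Main result; \cite{AHMW}]\label{thm:main}
Let $\gamma\in(0,1)$. Every class $\F\subseteq[-1,+1]^\X$ with $d=\fat_\gamma(\F)<\infty$ satisfies $\gamma$-uniform convergence, and
\[
m_\gamma(\eps,\delta)\leq\left\lceil146\,\frac{d+\log(2/\delta)}{\eps^2}\right\rceil
\qquad\text{for all }\eps,\delta\in(0,1).
\]
Conversely, for each integer $d\geq1$, some class with $\fat_\gamma(\F)=d$ has
\[
m_\gamma(\eps,\delta)=\Omega\left(\frac{d+\log(1/\delta)}{\eps^2}\right)
\]
for all sufficiently small $\eps,\delta>0$, with universal constants.
\end{theorem}
\end{framed}

The upper bound is the $O((d+\log(1/\delta))/\eps^2)$ bound of \cite{AHMW}.\footnote{We have $d+\log(2/\delta)\leq2(d+\log(1/\delta))$ whenever $d\geq1$ or $\delta\leq1/2$. For $d=0$ and $\delta\to1$, the logarithm must be read as $\log(2/\delta)$, as in \cite[Section~3.2]{AHMW}, since $\log(1/\delta)$ tends to zero.} Its proof is what is new here. Apart from calculus, we use only Hall's marriage theorem, symmetrization, and McDiarmid's inequality without proof. The lower bound of \cite{AHMW} is already a short reduction to the textbook binary case, and we include their argument for completeness.

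Section~\ref{sec:tools} states the two intermediate results and compares them with earlier work. Section~\ref{sec:overview} explains the idea, and Section~\ref{sec:proofs} contains the proofs.

\section{Technical contributions}\label{sec:tools}

Throughout, $\sigma$ is uniformly distributed on $\{-1,+1\}^n$.

\subsection{Fitting random labels with partial binary classes}

A \emph{partial binary class} is a nonempty set $\cH\subseteq\{-1,+1,\star\}^n$, where $\star$ stands for ``undefined'' \cite{BL,Long,AHHM}. It shatters $T\subseteq[n]$ if every vector in $\{-1,+1\}^T$ is the restriction of some $h\in\cH$. Its VC dimension is the size of a largest shattered set. The number of labels that the class can fit is
\[
L(\sigma)=\max_{h\in\cH}\bigl|\{i:h_i=\sigma_i\}\bigr|.
\]
Guessing fits half of the labels on average, and a class of small dimension does little better.

\begin{theorem}[Fitting random labels]\label{thm:partial}
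If $\cH\subseteq\{-1,+1,\star\}^n$ has VC dimension $d$, then
\[
\Ex L(\sigma)\leq\frac n2+3\sqrt{dn}.
\]
\end{theorem}

With an unspecified constant in place of $3$, this was proved by Zou \cite{Zou}, who used it for agnostic learning of partial classes. That proof starts from the covering theorem for partial classes in \cite{AHMW} and adds a chaining argument. Ours constructs no approximations to the class. Table~\ref{tab:routes} compares the arguments. Even for total classes, we know of no earlier proof of the sharp rate that avoids covering numbers. On the other hand, our method does not recover the covering and $\eps$-net theorems of \cite{AHMW}, which have other uses.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{@{}llX@{}}
\toprule
\textbf{Reference}&\textbf{Classes}&\textbf{Steps after the one-inclusion graph lemma}\\
\midrule
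\cite{AHMW}&real-valued&Minimax and boosting; generalization from compression; fractional covers; rounding by $\eps$-nets with margin; iterated refinement to $\ell_2$ covers; alignment of covers; chaining\\
\cite{Zou}&partial&The first four steps above; stopped conditional means; chaining\\
This paper&both&A differential inequality; random thresholds\\
\bottomrule
\end{tabularx}
\caption{Routes to the sharp bounds of Theorems~\ref{thm:partial} and~\ref{thm:rad}.}\label{tab:routes}
\end{table}

The full cube, for which $d=n$, shows that the constant $3$ cannot be replaced by anything below $1/2$. We leave the best constant open.

\subsection{From partial classes to real-valued classes}

The \emph{Rademacher complexity} of a nonempty set $V\subseteq[-1,+1]^n$ is
\[
\Rad(V)=\frac1n\,\Ex\sup_{v\in V}\sum_{i=1}^n\sigma_iv_i.
\]
We regard $V$ as a class of functions on $[n]$.

\begin{theorem}[Rademacher complexity at optimal scale]\label{thm:rad}
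If $V\subseteq[-1,+1]^n$, $\gamma>0$, and $d=\fat_\gamma(V)$, then
\[
\Rad(V)\leq\frac\gamma2+6\sqrt{\frac dn}.
\]
\end{theorem}

Up to the value of the constant, this is the central estimate of \cite{AHMW}. We deduce it from Theorem~\ref{thm:partial} by comparing each coordinate with one random threshold. The use of thresholds with a margin to produce partial classes goes back to Bartlett and Long \cite{BL,Long}, and it also appears in \cite{Aiyer,AHMW}.

\section{Proof Overview}\label{sec:overview}

\subsection{Lower bound}

The construction of \cite{AHMW} adds an arbitrary perturbation of absolute value less than $\gamma/2$ to a hard binary class. The perturbation is too small to increase the dimension at scale $\gamma$. It can be negative on the sample and positive elsewhere, which adds $\gamma$ to the error of the binary class.

\subsection{Upper bound}

A uniform threshold in $[-1,+1]$ lies at least $\gamma/2$ below a value $v$ with probability at least $(1+v-\gamma/2)/2$. Thus correlation with $\sigma$ beyond $\gamma/2$ turns into agreement with $\sigma$ beyond one half. This accounts for the optimal scale. The optimal rate comes from Theorem~\ref{thm:partial}, whose proof we now describe informally.

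\paragraph{Counting realizable subsamples.}
Call a set of labeled examples \emph{realizable} if some $h\in\cH$ fits all of them. Give each realizable set $T$ the weight $(e^\lambda-1)^{|T|}$, and let $Z$ be the total weight. The subsets of a largest realizable set already weigh $e^{\lambda L}$, so $\lambda^{-1}\log Z$ is a smooth upper bound on $L$. Keep a random subsample of about $m$ of the $n$ examples, and write the expectation of this upper bound as $m/2+u(m)$. We follow the excess $u(m)$ as $m$ grows from $d$ to $n$.

\paragraph{Where the square root comes from.}
Insert one example gradually, by raising its own parameter from $0$ to $\lambda$. At each moment, the derivative of $\log Z$ is the probability that the example is compatible with a realizable set drawn according to the current weights. At the start this is a \emph{test accuracy}, because the weights ignore the new label. That label is random, and the one-inclusion graph lemma shows that the test accuracy is not much above $1/2$. At the end it is a \emph{training accuracy}, which is at most $1/2+u/m$ on average. By the trapezoid rule, the gain in $\lambda^{-1}\log Z$ is close to the mean of the two. So, up to error terms,
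\[
u'(m)\leq\frac{u(m)}{2m},
\]
which says that $u(m)/\sqrt m$ does not increase. The one-inclusion lemma contributes an error of order $d/(\lambda m)$ and the trapezoid rule an error of order $\lambda^2$. With $\lambda$ of order $(d/m)^{1/3}$, their total effect on $u(m)/\sqrt m$ is $O(\sqrt d)$.

\paragraph{Origins of the ideas.}
Smoothing a maximum and expanding one coordinate at a time to third order is Lindeberg's method; see \cite{Chatterjee}. The plan of bounding the growth in $m$ is modeled on the bounds for longest increasing subsequences in \cite{VK,OW}. Up to normalization, $Z$ is the probability that a random subsample is realizable, and a probability of this kind drives the $\eps$-net argument in \cite[Lemma~4.1]{AHMW}. The two lemmas of Section~\ref{sec:classical} are classical, as are their proofs.

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:classical} proves the two classical lemmas. Section~\ref{sec:partial}, the core of the paper, proves Theorem~\ref{thm:partial}. Sections~\ref{sec:real} and~\ref{sec:main} deduce Theorems~\ref{thm:rad} and~\ref{thm:main}.

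\subsection{Two classical lemmas}\label{sec:classical}

\begin{lemma}[One-inclusion graph lemma \cite{HLW,Haussler}]\label{lem:marks}
Let $T$ be finite, and suppose that $P\subseteq\{-1,+1\}^T$ shatters no set of more than $d$ coordinates. Then one can mark at most $d$ coordinates in each member of $P$ so that, whenever two members differ in exactly one coordinate, that coordinate is marked in at least one of them.
\end{lemma}

\begin{proof}
Join two members of $P$ if they differ in exactly one coordinate. We show by induction on $|T|$ that the number of edges satisfies $e(P)\leq d|P|$. If $T=\emptyset$ or $d=0$, there are no edges. Otherwise delete one coordinate. Let $Q$ be the projection of $P$, and let $R\subseteq Q$ consist of the vectors with two preimages. Then $|P|=|Q|+|R|$, and $R$ shatters no set of more than $d-1$ coordinates. There are $|R|$ edges in the deleted direction. The others project to edges of $Q$, and an edge is obtained twice only if both its ends lie in $R$. Hence
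\[
e(P)\leq|R|+e(Q)+e(R)\leq|R|+d|Q|+(d-1)|R|=d|P|.
\]
The same bound holds for every subset of $P$. Hall's theorem, applied with $d$ copies of each vertex, therefore assigns every edge to one of its ends so that no vertex receives more than $d$ edges. Mark the direction of each edge at that end.
\end{proof}

The second lemma is a standard inequality from reliability theory and percolation \cite{BEM}, \cite[Section~2.5]{Grimmett}, written in our notation.

\begin{lemma}\label{lem:monotone}
Let $K$ be a family of subsets of $[n]$ that is closed under taking subsets, and let $Z_K(\lambda)=\sum_{T\in K}(e^\lambda-1)^{|T|}$. Then $Z_K(c\lambda)\leq Z_K(\lambda)^c$ for all $\lambda>0$ and $c\geq1$.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=0$, the function $Z_K$ is identically $0$ or $1$. For $n\geq1$, let $K_0=\{T\in K:n\notin T\}$ and $K_1=\{T\setminus\{n\}:n\in T\in K\}$. Put $A=Z_{K_0}(\lambda)$, $B=Z_{K_1}(\lambda)$, and $\theta=e^\lambda-1$. Since $K_1\subseteq K_0$, we have $B\leq A$. The induction hypothesis and then the convexity of $x\mapsto x^c$ give
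\[
Z_K(c\lambda)\leq A^c+(e^{c\lambda}-1)B^c=A^c+(B+\theta B)^c-B^c\leq(A+\theta B)^c=Z_K(\lambda)^c.\qedhere
\]
\end{proof}

\subsection{Fitting random labels}\label{sec:partial}

Fix $\cH\subseteq\{-1,+1,\star\}^n$ of VC dimension $d$. For a real number $m\in(0,n]$, let $y\in\{-1,0,+1\}^n$ have independent coordinates with
\[
\Prob[y_i=+1]=\Prob[y_i=-1]=\frac m{2n}.
\]
The value $0$, which is different from $\star$, means that example $i$ is absent. Let $K(y)$ be the family of sets $T\subseteq[n]$ on which $y$ agrees with some $h\in\cH$. It contains $\emptyset$ and is closed under taking subsets. For $\lambda>0$, put $\theta=e^\lambda-1$ and define
\[
Z=\sum_{T\in K(y)}\theta^{|T|},\qquad
U(m,\lambda)=\frac1\lambda\,\Ex\log Z-\frac m2.
\]
The function $U$ is a polynomial in $m$ whose coefficients are smooth in $\lambda$. It satisfies
\begin{equation}\label{eq:basic}
U(n,\lambda)\geq\Ex L(\sigma)-\frac n2,\qquad
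U(m,\lambda)\leq\frac m2,\qquad
\partial_\lambda U\leq0.
\end{equation}
Indeed, the subsets of a $k$-element set have total weight $e^{\lambda k}$. Applying this to a largest member of $K(y)$ gives the first inequality. Applying it to $\{i:y_i\neq0\}$, which contains every member of $K(y)$, gives the second. The third holds because $\lambda^{-1}\log Z$ is nonincreasing in $\lambda$, by Lemma~\ref{lem:monotone}.

To isolate example $i$, write $Z=A_i+\theta B_i$, where
\[
A_i=\sum_{T\in K(y),\ i\notin T}\theta^{|T|},\qquad
B_i=\sum_{T\in K(y),\ i\in T}\theta^{|T|-1}.
\]
Here $A_i\geq1$ does not depend on $y_i$, and $B_i=0$ when $y_i=0$. Removing $i$ from $T$ shows that $B_i\leq A_i$, and hence $Z\leq e^\lambda A_i$. The ratio $B_i/A_i$ is the test accuracy of Section~\ref{sec:overview}.

\begin{lemma}[Test accuracy]\label{lem:test}
$\displaystyle\Ex\sum_{i=1}^n\frac{B_i}{A_i}\leq\frac m2+d+\frac d\lambda$.
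\end{lemma}

\begin{proof}
Before drawing $y$, apply Lemma~\ref{lem:marks} to $\{h|_T:h\in\cH\}\cap\{-1,+1\}^T$ for every $T\subseteq[n]$. Split $B_i=B_i'+B_i''$, where $B_i'$ collects the sets $T$ for which $i$ is marked in $y|_T$. Each $y|_T$ has at most $d$ marks, so $\theta\sum_iB_i'\leq dZ$. Therefore
\[
\sum_i\frac{B_i'}{A_i}\leq\frac{e^\lambda}Z\sum_iB_i'\leq\frac{de^\lambda}\theta=d+\frac d\theta\leq d+\frac d\lambda.
\]
Now condition on all coordinates of $y$ except $y_i$. A set $T\ni i$ can contribute to $B_i''$ only if $T\setminus\{i\}$ contributes to $A_i$, and the two contributions are then equal. Moreover, $T$ contributes for at most one of the values $y_i=\pm1$, since otherwise two patterns on $T$ would differ only at $i$, with $i$ marked in neither. So the conditional expectation of $B_i''/A_i$ is at most $m/(2n)$. Summing over $i$ completes the proof.
\end{proof}

\begin{lemma}[Differential inequality]\label{lem:diff}
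For all $m\in(0,n]$ and $\lambda>0$,
\[
2m\,\partial_mU\leq U+\lambda\,\partial_\lambda U+d+\frac d\lambda+\frac{\lambda^2m}{60}.
\]
\end{lemma}

\begin{proof}
The derivatives of $G=\Ex\log Z$ are
\begin{equation}\label{eq:derivatives}
\partial_\lambda G=\Ex\sum_i\frac{e^\lambda B_i}Z,\qquad
m\,\partial_mG=\Ex\sum_i\log\frac Z{A_i}.
\end{equation}
The first identity follows from $\partial_\lambda Z=e^\lambda\sum_{T\in K(y)}|T|\theta^{|T|-1}=e^\lambda\sum_iB_i$. The second is the Margulis--Russo formula. To check it, give each $y_i$ its own probability $q_i$ of being nonzero. Then $\Ex\log A_i$ does not depend on $q_i$, while $\Ex\log(Z/A_i)$ is proportional to $q_i$. Thus $q_i\,\partial G/\partial q_i=\Ex\log(Z/A_i)$, and we apply the chain rule at $q_1=\cdots=q_n=m/n$.

Fix $y$, $\lambda$, and $i$. For $t\in[0,\lambda]$, let
\[
p(t)=\frac{\partial}{\partial t}\log\bigl(A_i+(e^t-1)B_i\bigr)=\frac{e^tB_i}{A_i-B_i+e^tB_i}\in[0,1].
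\]
Then $p'=p(1-p)$, so $|p''|=|p(1-p)(1-2p)|\leq1/(6\sqrt3)<1/10$. The trapezoid rule on $[0,\lambda]$ has error at most $\frac{\lambda^3}{12}\max|p''|$, and $p\equiv0$ when $y_i=0$. Hence
\[
2\log\frac Z{A_i}=2\int_0^\lambda p(t)\,\mathrm dt
\leq\lambda\,\frac{e^\lambda B_i}Z+\lambda\,\frac{B_i}{A_i}+\frac{\lambda^3}{60}\mathbf 1_{\{y_i\neq0\}}.
\]
Sum over $i$ and take expectations. By \eqref{eq:derivatives} and Lemma~\ref{lem:test},
\[
2m\,\partial_mG\leq\lambda\,\partial_\lambda G+\lambda\Bigl(\frac m2+d+\frac d\lambda\Bigr)+\frac{\lambda^3m}{60}.
\]
Substituting $G=\lambda(U+m/2)$ and dividing by $\lambda$ gives the claim.
\end{proof}

\begin{rtheorem}{thm:partial}
If $\cH\subseteq\{-1,+1,\star\}^n$ has VC dimension $d$, then $\Ex L(\sigma)\leq n/2+3\sqrt{dn}$.
\end{rtheorem}

\begin{proof}
If $d=0$, the class takes at most one of the two signs at each coordinate, so $\Ex L(\sigma)\leq n/2$. Otherwise $1\leq d\leq n$. For $m\in[d,n]$, set
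\[
\lambda(m)=3(d/m)^{1/3},\qquad u(m)=U(m,\lambda(m)).
\]
Then $2m\lambda'=-\frac23\lambda$ and $d/\lambda+\lambda^2m/60=\frac{29}{60}d^{2/3}m^{1/3}$. Lemma~\ref{lem:diff} gives
\[
2mu'=2m\,\partial_mU-\tfrac23\lambda\,\partial_\lambda U
\leq u+\tfrac13\lambda\,\partial_\lambda U+d+\tfrac12d^{2/3}m^{1/3}.
\]
Since $\partial_\lambda U\leq0$, it follows that
\[
\Bigl(\frac{u}{\sqrt m}\Bigr)'=\frac{2mu'-u}{2m^{3/2}}\leq\frac d{2m^{3/2}}+\frac{d^{2/3}}{4m^{7/6}}.
\]
The integrals of the last two terms over $[d,\infty)$ are $\sqrt d$ and $\frac32\sqrt d$. Using \eqref{eq:basic} at both endpoints,
\[
\frac{\Ex L(\sigma)-n/2}{\sqrt n}\leq\frac{u(n)}{\sqrt n}\leq\frac{u(d)}{\sqrt d}+\frac52\sqrt d\leq3\sqrt d.\qedhere
\]
\end{proof}

\subsection{Random thresholds}\label{sec:real}

\begin{rtheorem}{thm:rad}
If $V\subseteq[-1,+1]^n$, $\gamma>0$, and $d=\fat_\gamma(V)$, then $\Rad(V)\leq\gamma/2+6\sqrt{d/n}$.
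\end{rtheorem}

\begin{proof}
Fix $r\in[-1,+1]^n$. Replace each $v\in V$ by the partial vector whose $i$th entry is the sign of $v_i-r_i$ if $|v_i-r_i|\geq\gamma/2$, and $\star$ otherwise. A set shattered by these partial vectors is $\gamma$-shattered by $V$, so they form a class of VC dimension at most $d$. For any choice of vectors $v^\sigma\in V$, one for each $\sigma$, Theorem~\ref{thm:partial} gives
\[
\Ex_\sigma\bigl|\{i:\sigma_i(v_i^\sigma-r_i)\geq\gamma/2\}\bigr|\leq\frac n2+3\sqrt{dn}.
\]
Keep the vectors $v^\sigma$ fixed and average over a uniform $r\in[-1,+1]^n$. We have $\Prob_r[\sigma_ir_i\leq s]\geq(1+s)/2$ for every $s\leq1$. Taking $s=\sigma_iv_i^\sigma-\gamma/2$ yields
\[
\frac12\,\Ex_\sigma\sum_{i=1}^n\Bigl(1+\sigma_iv_i^\sigma-\frac\gamma2\Bigr)\leq\frac n2+3\sqrt{dn}.
\]
Rearrange and take the supremum over the choices of $v^\sigma$.
\end{proof}

\subsection{Main Result}\label{sec:main}

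\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.}
For a sample $S$ of size $n$, let
\[
V_S=\{(f(x_1),\ldots,f(x_n)):f\in\F\},\qquad
\Delta(S)=\sup_{f\in\F}\Bigl(\Ex_{x\sim\D}f(x)-\frac1n\sum_{i=1}^nf(x_i)\Bigr).
\]
Since $\fat_\gamma(V_S)\leq d$, symmetrization \cite[Lemma~26.2]{SB} and Theorem~\ref{thm:rad} give
\[
\Ex\Delta(S)\leq2\,\Ex\Rad(V_S)\leq\gamma+12\sqrt{d/n}.
\]
Replacing one sample point changes $\Delta$ by at most $2/n$, so McDiarmid's inequality \cite{McDiarmid} gives $\Prob[\Delta\geq\Ex\Delta+t]\leq e^{-nt^2/2}$ for $t>0$. The same bounds hold for $-\F$. By a union bound, with probability at least $1-\delta$,
\[
\Rep_\D(\F,S)\leq\gamma+12\sqrt{\frac dn}+\sqrt{\frac{2\log(2/\delta)}n}
\leq\gamma+\sqrt{\frac{146\,(d+\log(2/\delta))}n},
\]
where the last step is Cauchy--Schwarz. This proves the upper bound.

\medskip\noindent
\emph{Lower bound} (from \cite{AHMW}).
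Let $Y=[d]\times\{-1,+1\}$, and let $\G$ consist of the $2^d$ functions $g_a(j,s)=a_js$ on $Y$, for $a\in\{-1,+1\}^d$. The functions $(1-g_a)/2$ are the zero-one losses of all binary classifiers on $[d]$. The classical lower bound \cite[Theorem~6.8 and Chapter~28]{SB} therefore provides universal constants $c,\eps_0,\delta_0>0$ such that the ordinary sample complexity of $\G$ (the case $\gamma=0$ of our definition) satisfies
\begin{equation}\label{eq:binary}
m_0^{\G}(\eps,\delta)\geq c\,\frac{d+\log(1/\delta)}{\eps^2}
\qquad\text{for }0<\eps\leq\eps_0,\ 0<\delta\leq\delta_0.
\end{equation}
On $\X=Y\times[0,1]$, let $\F$ consist of all functions
\[
(z,t)\mapsto\Bigl(1-\frac\gamma2\Bigr)g(z)+\frac\gamma2\,b(t),
\qquad g\in\G,\quad b:[0,1]\to(-1,+1)\text{ measurable}.
\]
The $d$ points $((j,+1),0)$ are $\gamma$-shattered, with $b=0$ and all thresholds zero. Witnesses of distinct sign patterns on a $\gamma$-shattered set differ by at least $\gamma$ somewhere, so they use distinct functions $g$. Since $|\G|=2^d$, we conclude that $\fat_\gamma(\F)=d$.

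Let $\D$ be the product of any distribution $\D'$ on $Y$ with the uniform distribution on $[0,1]$, and let $S'$ be the projection of a sample $S$ to $Y$. As $\G=-\G$, some $g\in\G$ has a mean that exceeds its sample average by $\Rep_{\D'}(\G,S')$. Let $b$ equal $-\beta$ at the sampled values of $t$ and $\beta$ elsewhere. Letting $\beta\uparrow1$ shows that
\[
\Rep_\D(\F,S)\geq\gamma+\Bigl(1-\frac\gamma2\Bigr)\Rep_{\D'}(\G,S')\geq\gamma+\frac12\Rep_{\D'}(\G,S').
\]
Thus $\F$ has $m_\gamma(\eps,\delta)\geq m_0^{\G}(2\eps,\delta)$, and \eqref{eq:binary} finishes the proof.
\end{proof}

\paragraph{Use of AI tools.}
The new argument and the text of this paper were produced by an AI model.

\end{document}
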